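# Genetic algorithms with Boltzmann reduction: exact convergence conditions for monotone mutation and cooling schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Lozano, Larrañaga, Graña and Albizuri proved that a genetic algorithm (GA) with a Boltzmann reduction operator converges to the optimum when the mutation probability is fixed and the temperature decreases to zero. We let the mutation probability $p_k$ and the temperature $c_k$ follow any two deterministic, eventually non-increasing schedules, with no relation between them. We give explicit necessary and sufficient conditions for convergence in probability and for almost sure convergence. They hold for each non-constant fitness function on $\{0,1\}^l$, each population size, and each selection and crossover rule that only copies parental bits in place. In particular, such schedules give convergence in probability for all fitness functions exactly when $c_k\to0$ and $\sum_k(p_k^l+p_ke^{-D/c_k})=\infty$ for every $D>0$.

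*Keywords:* Genetic algorithms; Simulated annealing; Reduction operator; Vanishing mutation; Necessary and sufficient conditions

## 1. Introduction

The population of a simple GA does not settle on the optimum [13]. Convergence can be enforced by a reduction operator that always keeps the best individual [6]. It can also be sought, as in simulated annealing (SA), by gradually lowering the noise. For SA, Hajek [8] determined exactly which monotone cooling schedules succeed. The same question for a GA involves two sources of noise, mutation and random survival, and crossover makes the dynamics irreversible.

Lozano et al. [11] draw the next population from parents and children with Boltzmann weights. Their theorem gives convergence to the optimum for every eventually non-increasing temperature sequence that tends to zero. It relies on a fixed mutation probability, which keeps the chance of jumping straight to the optimum bounded below.

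Davis and Príncipe [4] let the mutation probability of the simple GA vanish. For $n$ strings of length $l$ they obtained strong ergodicity with a schedule of order $k^{-1/(nl)}$, but the limit need not be optimal. Suzuki [15] reached the optimum under the same bound by also annealing crossover and selection. Schmitt [14] proved global convergence for coupled schedules of the three operators. Further results for variable parameters appear in [2, 12]. These works give sufficient conditions.

Cerf [3] applied the Freidlin–Wentzell theory and proved convergence above a critical population size. Albuquerque and Mazza [1] treated Boltzmann selection by large deviations. François [7] described the critical height of an exploration/selection algorithm for large populations. In this framework Trouvé's extension [16] of Hajek's theorem gives sharp cooling conditions, provided that all small probabilities behave as fixed powers of one parameter. This is the earlier work closest in spirit to ours, although it concerns other algorithms.

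We replace the theorem of [11] by an equivalence that covers all pairs of eventually non-increasing schedules (Theorem 5). The condition is written directly in terms of fitness values and Hamming distances, and it includes the borderline cases. Selection and crossover do not appear in it, and the population size enters only through $n/c_k$. We also characterise almost sure convergence (Theorem 6). We know of no earlier exact criterion for a GA with two unrelated schedules. Example 11 shows that the natural analogue of Hajek's condition, divergence of the sum of the slowest escape rates, is not necessary here.

Section 2 describes the algorithm. Section 3 reduces it to a Markov chain on single strings. Section 4 states and proves the convergence results, and Section 5 concludes. An inequality for stochastic matrices is proved in the Appendix.

## 2. GA with reduction operator and variable mutation

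Let $\Omega=\{0,1\}^l$ and let $F:\Omega\to\mathbb R$ be non-constant, with maximum $F^*$ and set of maximisers $\Omega^*$. Ties are allowed. A population is an element of $\Omega^n$, with $n\ge1$. The schedules are deterministic, with $c_k>0$ and $0<p_k\le\bar p<1$. The algorithm is shown in Fig. 1.

```
Draw Z_0 from any distribution
for k = 0, 1, 2, ...
    form n strings from Z_k by selection and crossover
    flip each of their bits independently with probability p_k
    pool these n children with the n members of Z_k
    form Z_{k+1} by n independent draws from the pool, with weights (1)
```

Fig. 1. The algorithm with two schedules.

We make one assumption on selection and crossover: *each bit of a string they produce equals the bit, at the same position, of some member of $Z_k$.* Otherwise the rule is arbitrary, and it may depend on $k$ and on the whole past. This covers every selection scheme combined with one-point, multi-point or uniform crossover, at any rate.

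In the reduction, a member $x$ of the pool has weight

$$\exp\big(\min\{F(x),b_k\}/c_k\big). \tag{1}$$

The cap $b_k$ is determined by the history up to $Z_k$, and it lies between the mean fitness $\overline F$ of $Z_k$ and $+\infty$. The choice $b_k=\infty$ gives the multinomial model analysed in [11]. The choice $b_k=\overline F$ gives the accept–reject procedure in Section 2 of that paper, whose law is different. Our results apply to both.

## 3. Formalisation

Let $\mathcal F_k$ be the history up to $Z_k$, let $d$ be the Hamming distance, and let $[x]$ be the *uniform* population made of $n$ copies of $x$. Put

$$N=2^l,\qquad \varepsilon_k=e^{-1/c_k},\qquad \beta=(2n)^{-n},\qquad a=\beta(1-\bar p)^{nl}.$$

Except in Proposition 8, we assume:

**(M)** Both $\{p_k\}$ and $\{c_k\}$ are non-increasing from some index on.

In the proofs we take that index to be $0$. This is harmless because the initial law is arbitrary.

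Let $S(Z)$ be the total fitness of a population $Z$. Let $\nu(Z,W)$ count the positions at which some member of $W$ has a bit that no member of $Z$ has. Define

$$q_k(Z,W)=p_k^{\nu(Z,W)}\varepsilon_k^{(S(Z)-S(W))^+},\qquad r_k(x,y)=q_k([x],[y])=p_k^{d(x,y)}\varepsilon_k^{n(F(x)-F(y))^+}.$$

Both exponents in $q_k$ satisfy the triangle inequality, so

$$q_k(Z,W)\,q_k(W,W')\le q_k(Z,W'). \tag{2}$$

**Lemma 1.** *Conditionally on $\mathcal F_k$ the following hold.*

(a) *$Z_{k+1}$ is uniform with probability at least $\beta$.*

(b) *$Z_{k+1}=W$ with probability at most $C_0q_k(Z_k,W)$, where $C_0=n^l(2n)^n$.*

(c) *Suppose that $Z_k=[x]$. Then $Z_{k+1}=[x]$ with probability at least $(1-p_k)^{nl}$. For $1\le m\le n$, the first $m$ members of $Z_{k+1}$ all equal $y$ with probability at least $a\,p_k^{d(x,y)}\varepsilon_k^{m(F(x)-F(y))^+}$.*

**Proof.** (a) A fixed member of largest weight is chosen in each draw with probability at least $1/(2n)$.

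(b) Each of the $\nu=\nu(Z_k,W)$ positions must be flipped in some child, which has probability at most $(np_k)^\nu$. The best parent has weight at least $e^{\overline F/c_k}$. Given the children, a draw therefore returns the string $z$ with probability at most $2n\,\varepsilon_k^{(\overline F-F(z))^+}$. Over the members of $W$, these exponents add up to at least $(S(Z_k)-S(W))^+$.

(c) All children equal $x$ before mutation, which gives the first claim. With probability at least $p_k^{d(x,y)}(1-\bar p)^{nl}$, the first child becomes $y$ and the others are unchanged. Each draw then returns $y$ with probability at least $\varepsilon_k^{(F(x)-F(y))^+}/(2n)$. ∎

Let $\varphi_k$ be the probability that $Z_k$ is not uniform. Lemma 1 gives $\varphi_{k+1}\le(1-\beta)\varphi_k+nlp_k$, so

$$\varphi_k\to0\quad\text{if }p_k\to0. \tag{3}$$

Also $P(Z_k=[x])>0$ for all $x$ and all $k\ge1$, since a child can mutate into $x$ and be drawn $n$ times.

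The next lemma explains why crossover does not affect convergence. Passing through mixed populations gains at most a constant factor over a direct jump.

**Lemma 2.** *Let $\theta=1-\beta/2$. There is a constant $C_1=C_1(l,n)$ such that, on $\{Z_k=[x]\}$, for all $j\ge1$ and all $W$,*

$$P(Z_{k+1},\dots,Z_{k+j-1}\text{ are not uniform},\ Z_{k+j}=W\mid\mathcal F_k)\le C_1\theta^jq_k([x],W).$$

**Proof.** Put $v(Z)=q_k([x],Z)$, so that $v([x])=1$. For $t\ge k$, Lemma 1(b), (M) and (2) give

$$P(Z_{t+1}=Z\mid\mathcal F_t)\le C_0\,v(Z)/v(Z_t).$$

Call $i\in\{1,\dots,j\}$ a record if $v(Z_{k+i})$ is smaller than all of $v(Z_k),\dots,v(Z_{k+i-1})$. There are at most $J=N^n$ records. Fix the record times and the populations $W_1,\dots,W_g$ at those times, which can be done in at most $(1+jJ)^J$ ways. Put $W_0=[x]$.

Just before the $i$th record, the value of $v$ is at least $v(W_{i-1})$. That step thus has conditional probability at most $C_0v(W_i)/v(W_{i-1})$. Each non-record step before the last must give a non-uniform population, which has conditional probability at most $1-\beta$.

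Multiplying these bounds, each choice contributes at most $C_0^Jv(W_g)(1-\beta)^{j-1-J}$. Here $v(W_g)\le v(W)$, because $v(W_g)$ is the minimum along the trajectory. Finally, $(1+jJ)^J(1-\beta)^j\theta^{-j}$ is bounded in $j$. ∎

We now pass to uniform populations, as in the large deviation approach [3]. We also use the standard device of replacing a history-dependent process by a Markov chain with the same marginals [5].

**Lemma 3.** *Suppose that $p_k\to0$. There are $K\ge1$ and $s_0\ge1$ with the following property. For all $s\ge s_0$ and $x_0\in\Omega$ there is a Markov chain $(X_k)_{k\ge s}$ on $\Omega$, with $X_s=x_0$, whose transition matrices satisfy*

$$Q_k(x,x)\ge\tfrac12,\qquad K^{-1}r_k(x,y)\le Q_k(x,y)\le Kr_k(x,y)\quad(x\ne y), \tag{4}$$

*and for which*

$$K^{-1}P(X_k=x)\le P(Z_k=[x]\mid Z_s=[x_0])\le P(X_k=x). \tag{5}$$

**Proof.** Choose $s_0$ with $(1-p_{s_0})^{nl}\ge\theta^{1/2}$, and condition throughout on $Z_s=[x_0]$. Let $[Y_k]$ be the first uniform population at or after time $k$; it exists by Lemma 1(a). Write $\mu_k(x)=P(Y_k=x)$ and $u_k(x)=P(Z_k=[x])$, so that $u_k\le\mu_k$.

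For $s\le i<k$, Lemma 1(c) gives

$$a\sum_zu_i(z)r_i(z,x)\le u_{i+1}(x)\le\theta^{-(k-i)/2}u_k(x).$$

When $Z_k$ is not uniform, split according to the last uniform population before time $k$. Lemma 2 yields

$$\mu_k(x)-u_k(x)\le\sum_{i=s}^{k-1}\sum_zu_i(z)\sum_{j>k-i}C_1\theta^jr_i(z,x)\le\frac{C_1u_k(x)}{a(1-\theta)}\sum_{j\ge1}\theta^{j/2}.$$

Hence $\mu_k\le C_2u_k$, where $C_2$ depends only on $l$, $n$ and $\bar p$.

Put $Q_k(x,y)=P(Y_{k+1}=y\mid Y_k=x)$. If $\mu_k(x)=0$, use instead the off-diagonal entries $r_k(x,y)$ and complete the row to sum to one. In either case $\mu_{k+1}=\mu_kQ_k$.

For $x\ne y$, the event $\{Y_k=x,Y_{k+1}=y\}$ equals $\{Z_k=[x],Y_{k+1}=y\}$. By Lemmas 1(c) and 2, its probability lies between $a\,u_k(x)r_k(x,y)$ and $C_1(1-\theta)^{-1}u_k(x)r_k(x,y)$. This gives (5) and the off-diagonal bounds in (4), with $K=K(l,n,\bar p)$. The diagonal bound follows on increasing $s_0$ until $KNp_{s_0}\le1/2$. ∎

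## 4. Convergence

For a value $h$ of $F$ put $\pi_k^h(x)=\varepsilon_k^{n(h-F(x))}$ and

$$\kappa_k^h(u,v)=\pi_k^h(u)\,r_k(u,v)=p_k^{d(u,v)}\exp\Big(-\frac n{c_k}\big(h-\min\{F(u),F(v)\}\big)\Big).$$

This expression is symmetric in $u$ and $v$.

**Definition 4.** A *route* is a sequence $\gamma=(z_0,\dots,z_j)$ of distinct strings, with $j\ge1$, such that $F(z_j)\ge F(z_0)$ and $F(z_i)<F(z_0)$ for $0<i<j$. Consecutive strings may be at any distance. The *rate* of the route is

$$\rho_k(\gamma)=\min_{1\le i\le j}\kappa_k^{F(z_0)}(z_{i-1},z_i).$$

The route is *open* if $\sum_k\rho_k(\gamma)=\infty$.

Rates are non-increasing in $k$ and at most $p_k$. The condition that decides convergence is:

**(R)** Every non-optimal string is joined to an optimal one by a finite succession of open routes, each starting where the previous one ends.

Let $\xi_k$ be the number of non-optimal members of $Z_k$. Both theorems hold for each initial law and each choice of the operators in Section 2.

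**Theorem 5.** *Assume (M). Then $P(\xi_k=0)\to1$ if and only if $c_k\to0$ and (R) holds.*

**Theorem 6.** *Assume (M), and let $1\le m\le n$. Then $P(\xi_k<m\text{ for all large }k)=1$ if and only if (R) holds and*

$$\sum_kp_k^{d(x,z)}e^{-m(F^*-F(z))/c_k}<\infty\qquad\text{for all }x\in\Omega^*,\ z\notin\Omega^*. \tag{6}$$

For $m=1$ this is almost sure convergence of the whole population to $\Omega^*$. For $m=n$ it is almost sure convergence of the best current fitness to $F^*$.

The matrices in (4) are reversible only up to constant factors, and these factors may change at every step. Their stationary distributions need not have summable variation, so the strong ergodicity argument of [11] is not available. We use the following lemma, proved in the Appendix.

**Lemma 7.** *Given $K\ge1$, there are $\sigma>0$ and numbers $L_w(H)$, defined for all $w,H:\Omega\to[0,1]$, with these properties.*

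(a) *$L_w(0)=0$, and $L_w(H)$ depends only on the values of $H$ where $w>0$. If $H\le H'$, then*

$$\sigma\sum_xw(x)(H'-H)(x)\le L_w(H')-L_w(H)\le\sum_xw(x)(H'-H)(x).$$

(b) *$|L_w(H)-L_{w'}(H)|\le\|w-w'\|_1$.*

(c) *Let $Q$ be stochastic with diagonal entries at least $1/2$. Let $\kappa\ge0$ be a symmetric function of two strings, and let $\zeta\ge0$. Write $\kappa(A)=\sum_{u\in A,v\notin A}\kappa(u,v)$. Suppose that each set $A=\{H>\tau\}$, $0\le\tau<1$, satisfies*

$$\mathrm{Out}(A):=\sum_{u\in A,v\notin A}w(u)Q(u,v)\ge\frac{\kappa(A)}K,\qquad \mathrm{In}(A):=\sum_{u\in A,v\notin A}w(v)Q(v,u)\le K\kappa(A)+\zeta.$$

*Then*

$$L_w(QH)\le L_w(H)+\zeta-\frac\sigma{2K}\sum_{\{u,v\}}\kappa(u,v)|H(u)-H(v)|.$$

Section 4.1 proves Theorem 5 when $p_k$ does not vanish, and Sections 4.2–4.4 prove it when $p_k\to0$. Section 4.5 proves Theorem 6, and Section 4.6 applies both theorems.

### 4.1. Mutation bounded below

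This case is elementary and needs no monotonicity. Let $\Delta$ be the difference between the two largest values of $F$, and put $e_k=P(\xi_k>0)$.

**Proposition 8.** *Suppose that $p_k\ge p_*>0$ for all $k$, without assuming (M). With $\eta=\beta\min\{p_*,1-\bar p\}^l$,*

$$\eta\,\varepsilon_k^\Delta\le e_{k+1}\le(1-\eta)e_k+n\,\varepsilon_k^\Delta.$$

*In particular, $e_k\to0$ if and only if $c_k\to0$.*

**Proof.** The first child equals any prescribed string with conditional probability at least $\eta/\beta$. If that string has fitness $F^*-\Delta$, the first draw returns it with probability at least $\beta\varepsilon_k^\Delta$. This gives the lower bound.

An optimal child has largest weight, so

$$P(Z_{k+1}=[x]\mid\mathcal F_k)\ge\eta\qquad(x\in\Omega^*). \tag{7}$$

If $\xi_k=0$, then $b_k\ge F^*$, and each draw is non-optimal with probability at most $\varepsilon_k^\Delta$. Together with (7), this gives the upper bound. ∎

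In this case every route $(x,y)$ is open, so (R) holds and Theorem 5 follows. This already contains the theorem of [11].

### 4.2. Stability of the optimum

In Sections 4.2–4.4 we assume that $p_k\to0$. Let $X$ be a chain given by Lemma 3, and write $P_{k,t}=Q_k\cdots Q_{t-1}$ for $s\le k\le t$. The weights $w_k=\pi_k^{F^*}$ decrease to a limit $w_\infty$, so $V_k=\|w_k-w_\infty\|_1$ decreases to $0$.

**Lemma 9.** (a) *If $c_k\to0$, then $P_{k,t}(x,\Omega\setminus\Omega^*)\le3V_k/\sigma$ for all $x\in\Omega^*$.*

(b) *If $w_\infty(z)>0$, then $\liminf_tP(X_t=z)>0$.*

**Proof.** By (4), Lemma 7(c) applies to $Q_i$ and $w_i$ with $\kappa=\kappa_i^{F^*}$ and $\zeta=0$. Apply it at each step, and use Lemma 7(b) to change the weights. For $f:\Omega\to[0,1]$ this gives

$$L_{w_k}(P_{k,t}f)\le L_{w_t}(f)+V_k\le L_{w_k}(f)+2V_k. \tag{8}$$

(a) Take $f=1_{\Omega\setminus\Omega^*}$. Here $w_\infty=1_{\Omega^*}$, so $L_{w_k}(f)\le V_k$. The left side of (8) is at least $\sigma P_{k,t}f(x)$.

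(b) Take $f=1-1_{\{z\}}$. By Lemma 7(a) and (8),

$$\sigma w_\infty(z)\le L_{w_k}(1)-L_{w_k}(f)\le L_{w_k}(1)-L_{w_k}(P_{k,t}f)+2V_k\le\sum_uP_{k,t}(u,z)+2V_k.$$

Fix $k>s$ with $2V_k<\sigma w_\infty(z)$. The law of $X_k$ has full support by (4), and the claim follows. ∎

If $c_k\not\to0$, then $w_\infty>0$ everywhere. Part (b) and (5) then give $\liminf_tP(\xi_t=n)>0$. Thus $c_k\to0$ is necessary in Theorem 5.

### 4.3. Sufficiency of the route condition

Assume (R) and $c_k\to0$. We first show, by induction over the values $h$ of $F$, that $X$ visits $\{F\ge h\}$ almost surely from every starting time and state. This is trivial for the least value. Suppose that it holds for some $h<F^*$, and define

$$H_k(x)=P(F(X_t)\le h\text{ for all }t\ge k\mid X_k=x).$$

The induction step amounts to proving that $H_k\equiv0$.

We have $H_k=0$ on $\{F>h\}$ and $H_k=Q_kH_{k+1}$ on $\{F\le h\}$. Now take $w_k=\pi_k^h1_{\{F\le h\}}$. Every set $\{H_{k+1}>\tau\}$ with $\tau\ge0$ lies in $\{F\le h\}$. Hence (4) gives the hypotheses of Lemma 7(c), with $\kappa=\kappa_k^h$ and $\zeta=0$, and

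$$\frac\sigma{2K}\sum_{\{u,v\}}\kappa_k^h(u,v)|H_{k+1}(u)-H_{k+1}(v)|\le L_{w_{k+1}}(H_{k+1})-L_{w_k}(H_k)+\|w_k-w_{k+1}\|_1.$$

The weights are monotone and $0\le L\le N$. Summing over $k$, we obtain

$$\sum_k\sum_{\{u,v\}}\kappa_k^h(u,v)|H_{k+1}(u)-H_{k+1}(v)|<\infty. \tag{9}$$

We use (9) as the corresponding estimate is used for consensus systems in [9]. If $F(x)=h$, then $Q_k(x,v)\le K\kappa_k^h(x,v)$ for $v\ne x$. So (9) implies $\sum_k|H_k(x)-H_{k+1}(x)|<\infty$. Thus $H_k$ has a limit $H_\infty$ on $\{F\ge h\}$, which vanishes on $\{F>h\}$.

If $\gamma$ is a route from $x$ to $y$ and $F(x)=h$, then (9) and the triangle inequality give

$$\sum_k\rho_k(\gamma)|H_{k+1}(x)-H_{k+1}(y)|<\infty.$$

Therefore $H_\infty(x)=H_\infty(y)$ when $\gamma$ is open. Following the routes supplied by (R) until the fitness first exceeds $h$, we find that $H_\infty=0$ on all of $\{F\ge h\}$.

Start the chain at $x$ at time $k$, and stop it at its first visit to $\{F\ge h\}$ after a time $t\ge k$. This visit occurs by the induction hypothesis, so

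$$H_k(x)\le\sup_{i\ge t}\ \max_{F(y)\ge h}H_i(y).$$

The right side tends to $0$ as $t\to\infty$, which completes the induction.

In particular, $X$ visits $\Omega^*$ after any given time $k$. Applying Lemma 9(a) at the first such visit gives $\limsup_tP(X_t\notin\Omega^*)\le3V_k/\sigma$. Since $k$ is arbitrary, $P(X_t\notin\Omega^*)\to0$.

This holds for all $s\ge s_0$ and all $x_0$. By (3) and (5), $\limsup_tP(\xi_t>0)\le\varphi_s$. Letting $s\to\infty$ proves sufficiency.

### 4.4. Necessity of the route condition

Assume that $c_k\to0$ and that (R) fails. Choose a non-optimal string from which open routes do not lead to $\Omega^*$. Among the strings reachable from it by open routes, itself included, let $B$ be the set of those with the largest fitness, say $h<F^*$. Put $T=\{F\ge h\}\setminus B$, and write $\kappa_k$ for $\kappa_k^h$.

No route from $B$ to $T$ is open. Let $\Gamma_k$ be the largest rate at time $k$ of these finitely many routes. It is non-increasing and summable, so

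$$\sum_j2^j\Gamma_{2^j}<\infty. \tag{10}$$

Every path from $B$ to $T$ yields a route from $B$ to $T$ that uses only steps of the path. To obtain it, stop at the first entry into $T$, start at the last earlier visit to $B$, and erase loops.

Call $A$ a *$k$-trap* if $B\subset A\subset\Omega\setminus T$ and $\kappa_k(u,v)\le\Gamma_k$ for all $u\in A$ and $v\notin A$. Let $A_k$ be the set reachable from $B$ by steps with $\kappa_k>\Gamma_k$. By the preceding remark, $A_k$ is a $k$-trap.

Because the schedules are unrelated, $A_k$ may change infinitely often, and probability can escape at each change. We now choose traps for which these losses are summable.

Among the routes from $B$ to $T$ made of one-bit steps, let $D\ge0$ be the least value of $h-\min_iF(z_i)$. Such routes exist because the hypercube is connected. Then

$$\Gamma_k\ge p_k\varepsilon_k^{nD}.$$

Let $A^\circ$ be the set reachable from $B$ by one-bit steps $(u,v)$ with $h-\min\{F(u),F(v)\}<D$. It misses $T$ and does not depend on $k$. A one-bit step out of $A^\circ$ has $\kappa_k\le p_k\varepsilon_k^{nD}$, and any longer step out of it has $\kappa_k\le p_k^2$. Hence $A^\circ$ is a $k$-trap whenever $p_k\le\varepsilon_k^{nD}$.

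Call $j$ *exceptional* if this last inequality fails at $k=2^j$. In that case $D>0$, and (10) gives a constant $C$ such that

$$\varepsilon_{2^j}^{2nD}\le p_{2^j}\varepsilon_{2^j}^{nD}\le\Gamma_{2^j}\le C2^{-j}. \tag{11}$$

Let $A^{(j)}=A_{2^j}$ if $j$ is exceptional, and $A^{(j)}=A^\circ$ otherwise. In both cases $A^{(j)}$ is a $2^j$-trap. For $2^j\le k<2^{j+1}$ put

$$w_k=\pi_k^h1_{A^{(j)}},\qquad\zeta_k=KN^2\Gamma_{2^j}.$$

Let $\delta$ be the least gap between distinct values of $F$. Then $w_k=1$ on $B$ and $w_k\le\varepsilon_k^{n\delta}$ elsewhere.

By (10), $\sum_k\zeta_k<\infty$. We also have $\sum_k\|w_k-w_{k+1}\|_1<\infty$. Indeed, the decrease of $\pi_k^h$ on $\{F<h\}$ contributes at most $N$. The trap changes at time $2^{j+1}$ only if $j$ or $j+1$ is exceptional. Such a change contributes at most $N\varepsilon_{2^{j+1}}^{n\delta}$, and by (11) these terms are bounded by a geometric sequence.

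For $2^j\le k<2^{j+1}$, let $\kappa$ equal $\kappa_k$ on pairs inside $A^{(j)}$ and $0$ on other pairs. By (M), pairs with exactly one member in $A^{(j)}$ have $\kappa_k\le\Gamma_{2^j}$. So (4) gives the hypotheses of Lemma 7(c) for every set, with $w=w_k$ and $\zeta=\zeta_k$.

Apply Lemma 7 at each step to the functions $P_{k,t}1_{\Omega\setminus B}$. For $x_0\in B$ and $t\ge s$ we get

$$\sigma P_{s,t}(x_0,\Omega\setminus B)\le N\varepsilon_s^{n\delta}+\sum_{k\ge s}\big(\zeta_k+\|w_k-w_{k+1}\|_1\big).$$

The right side depends neither on $t$ nor on the matrices $Q_k$, and it tends to $0$ as $s\to\infty$. Fix $s\ge s_0$ for which it is at most $\sigma/2$. By (5),

$$P(\xi_t=n)\ge\frac{P(Z_s=[x_0])}{2K}>0\qquad\text{for all }t\ge s.$$

This completes the proof of Theorem 5. ∎

### 4.5. Almost sure convergence

We now prove Theorem 6. Write $\psi_k(x,z)$ for the $k$th term in (6).

Suppose that (R) and (6) hold. Condition (R) implies $\sum_kp_k=\infty$. Some optimal string has a non-optimal neighbour, so (6) and (M) force $c_k\to0$. Almost surely, $Z_k$ is then uniform and optimal for infinitely many $k$. This follows from Theorem 5 and (3) if $p_k\to0$, and from (7) otherwise.

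Call a population *bad* if it has at least $m$ non-optimal members. If $W$ is bad and $z$ is its best non-optimal member, then $q_k([x],W)\le\psi_k(x,z)$ for every $x\in\Omega^*$.

Let $E_k$ be the event that $Z_k$ is uniform and optimal and that a bad population follows, no later than the next uniform one. Lemma 2 and (6) give $\sum_kP(E_k)<\infty$, so almost surely only finitely many $E_k$ occur.

Consider a uniform optimal population after the last of them. No bad population occurs up to and including the next uniform population, which is therefore optimal too. By induction, no bad population ever occurs again.

Conversely, suppose that almost surely $\xi_k<m$ for all large $k$. Then $P(\xi_k=n)\to0$, and Sections 4.1, 4.2 and 4.4 show that (R) holds.

Fix $x\in\Omega^*$ and $z\notin\Omega^*$. By (7), or by Lemma 9(b) and (5), there is $\chi>0$ with $P(Z_k=[x])\ge2\chi$ for all large $k$. Lemma 1(c) gives

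$$P(\xi_{k+1}\ge m\mid\mathcal F_k)\ge a\,\psi_k(x,z)1_{\{Z_k=[x]\}}.$$

Lévy's extension of the Borel–Cantelli lemma [17, Section 12.15] says that, almost surely, adapted events occur infinitely often exactly when their successive conditional probabilities have infinite sum. Hence $\Psi=\sum_k\psi_k(x,z)1_{\{Z_k=[x]\}}$ is almost surely finite. Choose $\Lambda$ with $P(\Psi>\Lambda)\le\chi$. Then

$$\Lambda\ge E\big[\Psi1_{\{\Psi\le\Lambda\}}\big]\ge\sum_k\psi_k(x,z)\big(P(Z_k=[x])-\chi\big)^+,$$

and (6) follows. ∎

### 4.6. Particular schedules

**Corollary 10.** *Assume (M), and fix $l$ and $n$.*

(a) *$P(\xi_k=0)\to1$ for every non-constant $F$ if and only if $c_k\to0$ and $\sum_k(p_k^l+p_ke^{-D/c_k})=\infty$ for every $D>0$.*

(b) *$\xi_k\to0$ almost surely for every non-constant $F$ if and only if $\sum_kp_k^l=\infty$ and $\sum_kp_ke^{-D/c_k}<\infty$ for every $D>0$.*

**Proof.** (a) If $\sum_kp_k^l=\infty$, every route $(x,y)$ is open and (R) holds. Otherwise the stated condition makes every route of one-bit steps open. A shortest path to $\Omega^*$ splits into such routes when it is cut each time $F$ reaches at least its value at the previous cut. So (R) holds again.

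For the converse, take $F(1\dots1)=D/n+2$, $F(0\dots0)=D/n+1$ and $F\le1$ elsewhere. Every route from $0\dots0$ has rate at most $\max\{p_k^l,p_ke^{-D/c_k}\}$.

(b) The stated conditions imply (R) and (6). Conversely, (6) with $m=1$ and $F=1+D\,1_{\{1\dots1\}}$ gives $\sum_kp_ke^{-D/c_k}<\infty$. Part (a) then gives $\sum_kp_k^l=\infty$. ∎

Thus $p_k=k^{-1/l}$, for large $k$, gives convergence in probability for all $F$ under any monotone cooling to zero. Even $p_k=1/k$ does so if $c_k=(\log\log k)^{-1/2}$.

For a given $F$, suppose that $p_k=k^{-\alpha}$ and $c_k=c/\log k$ for large $k$, with $\alpha,c>0$. A route is then open exactly when each of its steps satisfies

$$\alpha\,d(z_{i-1},z_i)+\frac nc\big(F(z_0)-\min\{F(z_{i-1}),F(z_i)\}\big)\le1.$$

For general schedules, no single local maximum need be the hardest one to leave.

**Example 11.** Let $l=5$ and $y_i=1^i0^{5-i}$. Let $F$ take the values $11,13,12,12,14$ at $y_0,y_2,y_3,y_4,y_5$, and the value $1$ elsewhere. Divide time into consecutive blocks $j=1,2,\dots$, and put $p_k=t_j:=2^{-4^j}$ on block $j$.

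- An odd block has length $t_j^{-2}$, and on it $\varepsilon_k^n=t_j^2$.
- An even block has length $t_j^{-3/2}$, and on it $\varepsilon_k^n=t_j^{1/2}$.

Both schedules are non-increasing and tend to zero. The best rate from $y_0$ is $p_k^2$, attained by $(y_0,y_2)$, and it sums to $1$ over each odd block. The best rate from $y_2$ is $p_k\varepsilon_k^n$, attained by $(y_2,y_3,y_4,y_5)$, and it sums to $1$ over each even block. Every other non-optimal string leads to $y_0$, $y_2$ or $y_5$ by routes of rate $p_k$.

Hence (R) holds and the algorithm converges in probability. However, the slower of the two escape rates is summable:

$$\sum_k\min\{p_k^2,\ p_k\varepsilon_k^n\}\le\sum_jt_j^{1/2}<\infty.$$

## 5. Conclusions

For deterministic, eventually non-increasing schedules, we have determined exactly when the GA with Boltzmann reduction converges, in probability and almost surely. Neither a minimum population size nor annealed crossover is required. Selection and crossover rules that copy parental bits in place have no influence on whether convergence occurs.

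Our constants grow quickly with $l$ and $n$, so the results do not give useful running times for large problems, where crossover may matter a great deal. We also leave open the case of non-monotone schedules in which the mutation probability is not bounded below.

## Appendix

We prove Lemma 7. The construction combines the curve of Lovász and Simonovits [10] with the geometrically weighted sums of Hendrickx and Tsitsiklis [9]. The weighted case treated in [9] requires bounded ratios between the weights. Here those ratios diverge, so we attach the geometric coefficients to the masses of all subsets.

Let $\lambda=1+2K^2$ and $\sigma=\lambda^{-2^N}$. Write $w(A)=\sum_{x\in A}w(x)$, and list these masses, with multiplicity, as $\omega_1\le\dots\le\omega_{2^N}$. For $H\ge0$ define

$$I(H,\omega)=\int_0^\infty\min\{\omega,\ w(\{H>\tau\})\}\,d\tau,\qquad L_w(H)=\sum_{j=1}^{2^N}\lambda^{-j}I(H,\omega_j).$$

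(a) The map $\min\{\omega,\cdot\}$ is non-decreasing and 1-Lipschitz, and $\sum_j\lambda^{-j}\le1$. This gives the upper bound. The last term of $L_w(H)$ equals $\sigma\sum_xw(x)H(x)$, which gives the lower bound. The other two statements are immediate from the definition.

(b) Replacing $w$ by $w'$ changes each subset mass by at most $\|w-w'\|_1$. The same is then true of each $\omega_j$ and of each integrand. The integrands vanish for $\tau\ge1$.

(c) Since $w(\{H>\tau\})$ is non-increasing in $\tau$,

$$I(H,\omega)=\min_{\tau\ge0}\Big(\tau\omega+\sum_xw(x)(H(x)-\tau)^+\Big). \tag{12}$$

The minimum is attained at the least $\tau$ with $w(\{H>\tau\})\le\omega$. By (12), $L_w$ is subadditive and positively homogeneous.

Let $A$ be one of the sets in the hypothesis, and put $G=Q1_A$. Let $i$ be the largest index with $\omega_i=w(A)$. There are three cases.

- If $j<i$, then $I(G,\omega_j)\le\omega_j=I(1_A,\omega_j)$, because $G\le1$.
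- If $j>i$, taking $\tau=0$ in (12) gives $I(G,\omega_j)\le w(A)+\mathrm{In}(A)=I(1_A,\omega_j)+\mathrm{In}(A)$.
- If $j=i$, take $\tau=1/2$ in (12). We have $G\ge1/2$ on $A$ and $G\le1/2$ off $A$. Hence $I(G,\omega_i)\le w(A)-\mathrm{Out}(A)=I(1_A,\omega_i)-\mathrm{Out}(A)$.

Adding these inequalities with their coefficients gives

$$L_w(Q1_A)-L_w(1_A)\le\lambda^{-i}\Big(\frac{\mathrm{In}(A)}{\lambda-1}-\mathrm{Out}(A)\Big)\le\zeta-\frac\sigma{2K}\kappa(A). \tag{13}$$

Finally, $H=\int_0^11_{\{H>\tau\}}\,d\tau$ is a finite non-negative combination of indicators. Subadditivity and the definition of $L_w$ give, respectively,

$$L_w(QH)\le\int_0^1L_w(Q1_{\{H>\tau\}})\,d\tau,\qquad L_w(H)=\int_0^1L_w(1_{\{H>\tau\}})\,d\tau.$$

Moreover, $\int_0^1\kappa(\{H>\tau\})\,d\tau=\sum_{\{u,v\}}\kappa(u,v)|H(u)-H(v)|$. Integrating (13) over $\tau$ proves (c). ∎

## References

[1] P. Albuquerque, C. Mazza, Mutation-selection algorithm: a large deviation approach, in: Foundations of Genetic Algorithms 6, Morgan Kaufmann, San Francisco, 2001.

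[2] V.S. Campos, A.G. Pereira, J.A. Rojas Cruz, Modeling the genetic algorithm by a nonhomogeneous Markov chain: weak and strong ergodicity, Theory Probab. Appl. 57 (1) (2013) 144–151.

[3] R. Cerf, Asymptotic convergence of genetic algorithms, Adv. Appl. Probab. 30 (1998) 521–550.

[4] T.E. Davis, J.C. Príncipe, A Markov chain framework for the simple genetic algorithm, Evol. Comput. 1 (3) (1993) 269–288.

[5] C. Derman, R.E. Strauch, A note on memoryless rules for controlling sequential control processes, Ann. Math. Statist. 37 (1966) 276–278.

[6] A.E. Eiben, E.H.L. Aarts, K.M. Van Hee, Global convergence of genetic algorithms: a Markov chain analysis, in: Parallel Problem Solving from Nature, Lecture Notes in Computer Science, vol. 496, Springer, Berlin, 1991, pp. 4–12.

[7] O. François, Global optimization with exploration/selection algorithms and simulated annealing, Ann. Appl. Probab. 12 (1) (2002) 248–271.

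[8] B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311–329.

[9] J.M. Hendrickx, J.N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Trans. Automat. Control 58 (1) (2013) 214–218; extended version, arXiv:1102.2361.

[10] L. Lovász, M. Simonovits, The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, in: Proc. 31st IEEE Symp. on Foundations of Computer Science, 1990, pp. 346–354.

[11] J.A. Lozano, P. Larrañaga, M. Graña, F.X. Albizuri, Genetic algorithms: bridging the convergence gap, Theoret. Comput. Sci. 229 (1999) 11–22.

[12] A.G.C. Pereira, B.B. de Andrade, On the genetic algorithm with adaptive mutation rate and selected statistical applications, Comput. Statist. 30 (2015) 131–150.

[13] G. Rudolph, Convergence analysis of canonical genetic algorithms, IEEE Trans. Neural Networks 5 (1) (1994) 96–101.

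[14] L.M. Schmitt, Theory of genetic algorithms II: models for genetic operators over the string-tensor representation of populations and convergence to global optima for arbitrary fitness function under scaling, Theoret. Comput. Sci. 310 (2004) 181–231.

[15] J. Suzuki, A further result on the Markov chain model of genetic algorithms and its application to a simulated annealing-like strategy, IEEE Trans. Systems Man Cybernet. Part B 28 (1) (1998) 95–102.

[16] A. Trouvé, Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 299–348.

[17] D. Williams, Probability with Martingales, Cambridge University Press, Cambridge, 1991.
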